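# On the Limits of Height in Neural Networks: Depth Separation with Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Li, Xiong and Zeng gave a ReLU layer a third dimension, height, by linking its neurons head to tail. We prove that in high dimension height cannot replace depth, however large the weights are. On $[0,1]^d$, every function computed by one hidden layer with at most $\exp(cd^{1/27})$ neurons, of any height and with arbitrary real weights, is almost orthogonal to $\cos(d^7|x|^2)$. Two ordinary hidden layers of polynomial size approximate this function uniformly. The same lower bound holds for approximating the indicator of a ball, and it extends to maxout networks and sums of oblique decision trees. Size $\exp(O(\sqrt d\log d))$ suffices, so the true cost is stretched exponential. The main tool is a weight reduction theorem: near most points, and outside a few thin slabs, such a network equals a signed sum of polytopes with quasi-polynomial size and coefficients.

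**Impact Statement.** Intra-layer links cost almost no parameters, so it matters whether they can save a layer. We show that they cannot, for a smooth target under the uniform distribution and with no assumption on the weights.

## I. INTRODUCTION

A second hidden layer can reduce the size of a network exponentially in the input dimension $d$ [3], [4]. Fan et al. [1] proposed a cheaper change of architecture. They arrange a layer into $W$ columns of height $H$ and feed each neuron into the next one in its column. They show that such 3D networks produce more linear pieces than ordinary 2D networks with as many neurons.

Can height then do the work of a second layer? The classical lower bounds do not say. They use the fact that a neuron depends on one linear form, whereas a column may depend on all $d$ coordinates and can compute a maximum of $H$ affine functions. Unrestricted weights add a second difficulty. Many nearly equal columns may cancel to a small remainder, which a huge output weight then amplifies.

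We show that the answer is no. If $g$ has one hidden layer and at most $\exp(cd^{1/27})$ neurons, then

$$\Big|\int_{[0,1]^d} g(x)\,e^{id^7|x|^2}\,dx\Big|\le e^{-cd^{1/27}}\,\|g\|_{L^2}.$$

The right side involves only the function $g$ and not its weights.

**TABLE I.** Neurons needed to approximate $\cos(d^7|x|^2)$ to $L^2$ error $1/2$, with arbitrary weights.

| Architecture | Lower bound | Upper bound |
|---|---|---|
| One hidden layer, head-to-tail links, any height | $\exp(cd^{1/27})$ | $\exp(O(\sqrt d\log d))$ |
| One hidden layer, two incoming links per neuron | | $d^{O(1)}$ |
| Two hidden layers, no links | | $d^{O(1)}$ |

The paper makes three contributions.

1. We prove a local weight reduction theorem whose loss is quasi-polynomial in the size and the dimension (Theorem 3).
2. We derive a stretched-exponential depth separation that holds for every height and all real weights (Theorem 11 and Corollary 12).
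3. We show that the bound cannot be exponential, and that it fails once a neuron may receive two links (Proposition 13).

## II. RELATED WORK

**The power of height.** The work [1] studies the number of pieces and the approximation of polynomials, and [2] treats analytic and $L^p$ functions. Our subject is what one layer cannot do as $d$ grows.

**The power of depth.** Eldan and Shamir [3] separated one and two hidden layers for arbitrary weights under a heavy-tailed distribution, and [5] transferred this to the indicator of a ball. Daniely [4] treated a compactly supported distribution with bounded weights. Later separations concern constant Lipschitz targets [6], Gaussian inputs [7] and product distributions [8]. All of these bound ordinary shallow networks. Safran [9] obtained an exponential depth hierarchy by showing that few hyperplanes miss most of many tiny copies of a function. His targets have exponentially fine features. Ours has a polynomial Lipschitz constant, so the network's hyperplanes can be much denser than its oscillations.

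**Polyhedral models.** Exact representation by sums of maxima is studied in [10]. De, Nadimpalli and Servedio [11] show that a single polytope needs $2^{\Theta(\sqrt d)}$ facets to approximate a ball in Gaussian measure. Their lower bound does not cover signed sums.

**Techniques.** Theorem 3 is similar in purpose to weight reduction for threshold circuits [12] and to short inclusion–exclusion formulas [13]. Lemma 9 adapts the familiar use of Stokes' theorem on the faces of a polytope (see [14]) to a quadratic phase. Lemma 10 uses the subsampling of Valiant and Vazirani [15], in the polynomial form of [16]. The block construction in Proposition 13 imitates the standard depth-three circuit for parity.

## III. NOTATION AND DEFINITION

Throughout, $d$ is sufficiently large, $\Omega=[0,1]^d$, $\Omega^+=[-1/d,1+1/d]^d$, and $\sigma$ is the ReLU. Implied constants are absolute.

**Notation 1** (One hidden layer with height). The network is an affine combination of $N$ neurons

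$$f_j=\sigma\big(g_j(x)+w_jf_{p(j)}\big),\qquad 0\le p(j)<j,\quad f_0=0,$$

where the $g_j$ are affine and the $w_j$ are real. The head-to-tail network $\mathcal N^3_{W,1,H}$ of [1] is a special case with $N=WH$.

**Definition 1** (Polyhedral sum). A *polyhedral sum of size $S$* is a function $g=\sum_i\ell_i\mathbf 1_{P_i}$ with at most $S$ terms, where each $\ell_i$ is affine and each $P_i\subseteq\Omega$ is a full-dimensional polytope with at most $S$ facets.

**Lemma 2.** *A network with $N$ neurons equals, almost everywhere on $\Omega$, a polyhedral sum of size $(N+2d)^3$.*

*Proof.* Trace the links back from one neuron and number the resulting chain $f_1,\dots,f_j$. For affine $t$ and real $w$, the function $t+w\sigma(p)$ equals $\max(t,t+wp)$ or $\min(t,t+wp)$. Hence the test $t+wf_r\le0$ is decided either by the sign of $t$ or by a test of the same form on $f_{r-1}$. By induction, for $r\ge1$ the set $\{f_r=0\}$ is a disjoint union of at most $r$ polyhedra, each given by at most $r$ inequalities.

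Where $r$ is the last index with $f_r=0$, the neurons $f_{r+1},\dots,f_j$ equal fixed affine functions. This happens exactly on the part of $\{f_r=0\}$ where those functions are positive. Intersect with $\Omega$ and sum over $r$ and over the neurons. ∎

Shallow maxout networks and sums of oblique decision trees with affine leaves are also polyhedral sums of polynomial size. So is the second topology of [1], $f_j=\sigma(g_j-\sum_{i<j}f_i)$, because there $f_1+\dots+f_j=\max(0,g_1,\dots,g_j)$.

**Notation 2** (Affine maps and slabs). For an affine map $f$ into $\mathbb R^l$, put $\|f\|=\max_{|y|\le1}|f(y)|_\infty$. A *main coordinate* of $f$ is one of largest norm. A *slab of width $t$* is the set between two parallel hyperplanes at distance $t$. We write $\pi_Y$ for orthogonal projection onto $Y$. Two elementary facts are used often.

**(F1)** On the ball $|y|\le d$ we have $|f(y)|_\infty\le d\|f\|$. The points of this ball with $|f(y)|_\infty\le t$ lie in a slab of width $8dt/\|f\|$. Indeed, a main coordinate either has gradient of length at least $\|f\|/4d$ or has modulus at least $\|f\|/2$ on the ball.

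**(F2)** Let $M\ge d$. Given at most $M^3$ vectors $v$ in dimension at most $d$, some unit vector $u$ satisfies $|u\cdot v|\ge M^{-4}|v|$ for all of them. A random $u$ works with positive probability.

## IV. MECHANISM OF THE SEPARATION

The proof combines three effects.

- **Oscillation.** A polytope with few facets has very small correlation with $e^{i\omega|x|^2}$. This suffices when the coefficients are moderate.

- **Jumps.** Individual coefficients may be huge, but the total jump of $g$ across a cluster of nearly equal facets is controlled by $g$. So are the jumps of that jump, and so on. We rebuild $g$ from these quantities. Convexity ends the recursion after logarithmically many levels: if many polytopes lie on one side of a wall, they are all absent on the other side.

- **Thin slabs.** The rebuilt function is wrong on some thin slabs, where it may be too large to ignore. We remove these slabs with a cut-off that is itself a short sum of polytopes.

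## V. LARGE WEIGHTS CAN BE REMOVED LOCALLY

Let $\rho=d^{-2}$, $Q_a=a+[0,\rho]^d$ and $\lambda=\log S$.

**Theorem 3** (Weight reduction). *Let $d\le S\le\exp(d^{1/4})$. There is $T=\exp(O(\lambda^5))$, with $T\ge S$, such that the following holds for every $0<\tau<1/T$ and every polyhedral sum $g$ of size $S$. For all $a\in[-\rho,1]^d$ outside a set of volume $1/S$,*

$$g=\sum_{v\le T}b_v\mathbf 1_{U_v}$$

*almost everywhere on $Q_a$ outside $T$ slabs of width $T\tau$. Each $U_v$ is a polytope with $\exp(O(\lambda^2))$ facets, each $b_v$ is affine, and*

$$\sum_v\|b_v\|\le\tau^{-O(\lambda^5)}\|g\|_{L^1}.$$

We fix the parameters

$$L=\lceil\log_{4/3}S\rceil+1,\quad M=S^{L+5},\quad D=(L+1)(\lceil\log_2M\rceil+1),\quad T=M^{C_1D},\quad \Gamma=\tau^{-C_0},$$

where $C_0,C_1$ are large constants. Thus $\log M=O(\lambda^2)$ and $D=O(\lambda^3)<d/2$.

We write $A\lesssim B$ for $A\le\tau^{-O(1)}B$. The exponents hidden in $\lesssim$ and in $M^{O(1)}$ do not depend on $C_0$ or $C_1$. We choose $C_0$ so that every quantity shown below to be $\lesssim1/\Gamma$ is at most $\tau/10$.

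### Step 1. Scenes

We work with the piecewise constant function $\gamma=\sum_i\ell_i\mathbf 1_{P_i}$, whose values are affine functions. Evaluating $\gamma(x)$ at $x$ gives $g(x)$. The next definition describes its iterated jumps.

**Definition 4** (Scene). A *scene of level $l$* consists of a subspace $Y\subseteq\mathbb R^d$ of dimension $m$ and at most $S$ polytopes $P_i\subset\pi_Y(\Omega)\times\mathbb R^l$, each given by at most $S$ inequalities. Certain $m$-faces of these polytopes are called *sheets*. A sheet $G$ is the graph of an affine map $z_G$ over its projection $\bar G\subset Y$, and it carries a nonzero coefficient $c_G$, which is an affine function on $\mathbb R^d$. Faces of different polytopes count as different. We require three properties.

1. *Balance.* The weighted sheets of each $P_i$, oriented by projection to $Y$, form a cycle in its face complex. Equivalently, for every facet $E$ of a sheet, $\sum_{G\supset E}c_G\mathbf 1_{\bar G}$ has no jump across the projection $\bar E$.

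2. *Sharpness $\kappa$.* For every sheet $G$ of $P_i$ and every $v\in\mathbb R^l$, there is $\alpha$ with $|\alpha|_1=1$ and $|\alpha\cdot v|\ge|v|_\infty/\kappa$ such that $\alpha\cdot(z-z_G(y))\ge0$ for all $(y,z)\in P_i$.

3. *Tameness $(\delta,\beta)$.* For almost every $y$, consider the sheets with $y\in\bar G$. If a subset of them has its points $z_G(y)$ at $\ell^\infty$ distance at least $\delta$ from the points of the others, then the sum of its coefficients has norm at most $\beta(y)$.

We put $\beta=\infty$ on the exceptional null set. Levels will never exceed $L+1$. Hence the sheets, their facets and the facets of those number at most $M$ in total.

For a set $\mathcal C$ of sheets, put

$$J_{\mathcal C}=\sum_{G\in\mathcal C}c_G\mathbf 1_{\bar G}.$$

Call $\mathcal C$ *$\theta$-isolated* if $\|z_G-z_{G'}\|\ge\theta$ whenever $G\in\mathcal C$ and $G'\notin\mathcal C$. The *$\theta$-clusters* are the components of the graph joining sheets with $\|z_G-z_{G'}\|<\theta$. Each is $\theta$-isolated and has diameter at most $M\theta$.

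Subtracting a fixed affine map from $z$ preserves a scene. Dividing $z$ by $\theta$ only replaces $\delta$ by $\delta/\theta$.

**Lemma 5** (The first scene). *For $0<\delta<1$ there is a scene of level $1$ with $Y=u^\perp$, $\kappa=1$ and $\int\beta\le M^{O(1)}\delta^{-2}\|g\|_{L^1}$, such that almost everywhere*

$$\gamma(y+su)=\sum_Gc_G\mathbf 1_{\bar G}(y)\,\mathbf 1[s>z_G(y)].\tag{1}$$

*Proof.* Apply (F2) to the facet normals to get $u$. The sheets are the facets of the $P_i$, and $c_G=\pm\ell_i$ is the jump in direction $u$. Balance, sharpness and (1) are immediate.

Let $r=\delta/M^6$. If $x$ is at distance more than $r$ from every facet hyperplane, then $g$ equals the affine function $\gamma(x)$ within distance $r$ of $x$. Therefore

$$\|\gamma(x)\|\le\beta_*(x):=\frac{O(d)}{r^2}\sum_{k=1}^d\int_{-r}^r|g(x+te_k)|\,dt.$$

On a line $y+\mathbb Ru$, a $\delta$-separated subset of crossings consists of at most $M$ runs, each bordered by gaps of length at least $\delta$. The sum over a run is the difference of the values of $\gamma$ in its two gaps. The points of the line within distance $r$ of a facet hyperplane have total length at most $\delta/2$. Hence $\beta(y)=(4M/\delta)\int\beta_*(y+su)\,ds$ works. ∎

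Now let $\mathcal C$ be $1$-isolated, with $\|z_G\|\le M$ on $\mathcal C$ and $z_G=0$ for one member. Call the facets of its members *edges*. Choose $u\in Y$ by (F2) for the normals of all projected edges and the gradients of the main coordinates of all differences $z_G-z_{G'}$.

Write $y=y'+su$ with $y'\in Y'=Y\cap u^\perp$. Each edge $E$ is the graph of an affine map $y'\mapsto(z_E(y'),s_E(y'))$ over a polytope $E'\subset Y'$. Put

$$h_E(y)=s-s_E(y'),\qquad\text{so that}\qquad1\le|\nabla h_E|\le\|h_E\|\le M^5.$$

Let $c_E$ be the jump of $\sum_{G\in\mathcal C,\,G\supset E}c_G\mathbf 1_{\bar G}$ across $\bar E$ in direction $u$.

**Lemma 6** (The boundary scene). *Suppose $\delta\le\Gamma^{-4}$.*

*(i) The edges with $c_E\ne0$ are the sheets of a scene of level $l+1$ over $Y'$, with fiber coordinate $(z,s)$ and*

$$\kappa'=M^{O(1)}\kappa,\qquad\delta'=M^{O(1)}\delta,\qquad\int\beta'\le\frac{8M}{\delta}\int\beta.$$

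*(ii) Let $P_i^0=\{y:(y,z)\in P_i\text{ for some }|z|_\infty\le2d/\Gamma\}$. If $E$ is a new sheet of $P_i$ with $\|z_E\|\le2/\Gamma$, then $\bar E\subseteq P_i^0$, and one of $\pm h_E$ is at most $M^{O(1)}\kappa/\Gamma$ on all of $P_i^0$.*

*Proof.* **Balance.** Up to a global sign, the new chain is the boundary of the chain carried by $\mathcal C$, so it is a cycle. The old chain was also a cycle. Hence every new sheet $E$ is a common facet of two old sheets $G_1\in\mathcal C$ and $G_2\notin\mathcal C$ of the same polytope. With $v_k=\partial_uz_{G_k}$,

$$z_{G_k}(y)=z_E(y')+h_E(y)\,v_k.\tag{2}$$

Thus $|v_1|_\infty\le M$, and isolation gives $|v_1-v_2|_\infty\ge M^{-5}$.

**Sharpness.** Given $(w,t)\in\mathbb R^l\times\mathbb R$, apply the sharpness of $G_k$ to $w-tv_k$. By (2), the resulting inequality is an inequality for $E$ with coefficient vector $(\alpha_k,-\alpha_k\cdot v_k)$. This vector has $\ell^1$ norm at most $1+|v_k|_\infty$. Normalize both vectors, and let $\mu$ be the larger modulus of their inner products with $(w,t)$. Then

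$$|w-tv_k|_\infty\le\kappa(1+|v_k|_\infty)\mu,\qquad k=1,2.$$

Subtracting gives $|t|\,|v_1-v_2|_\infty\le\kappa(2+2M+|v_1-v_2|_\infty)\mu$. So $|t|\le M^{O(1)}\kappa\mu$, and the case $k=1$ gives the same bound for $|w|_\infty$.

**Tameness.** Fix a generic $y'\in\pi_{Y'}(\Omega)$ and let $B=\int\beta(y'+su)\,ds$. Take $\varepsilon=M^{O(1)}\delta$ large enough, and cover $|s|\le2\sqrt d$ by consecutive intervals of length $\varepsilon$. By (F1) and the choice of $u$, each interval contains a generic point at which $\beta\le4B/\varepsilon$ and $\mathcal C$ is $\delta$-separated from all other sheets.

Consider the segment between two consecutive chosen points. Join two members of $\mathcal C$ if their maps come within $\delta$ somewhere on it. Each component $\mathcal P$ is $\delta$-separated from all other sheets at both ends, so $J_{\mathcal P}$ changes by at most $8B/\varepsilon$ along the segment.

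This change is the sum of $c_E$ over the crossed edges of $\mathcal P$, because all members of $\mathcal C$ containing such an edge lie in $\mathcal P$. The points $(z_E(y'),s_E(y'))$ of these edges form a group of diameter $M^{O(1)}\varepsilon$. Take $\delta'$ larger than this. A $\delta'$-separated subset of new sheets is then a union of at most $M$ groups, so $\beta'(y')=8MB/\varepsilon$ works.

**Part (ii).** The inclusion follows from (F1). The zero map belongs to $\mathcal C$, so $\|z_{G_2}\|\ge1$, and (2) gives $|v_2|_\infty\ge M^{-5}/2$. Apply the sharpness of $G_2$ to $v_2$. On $P_i^0$ we obtain $(\alpha\cdot v_2)h_E(y)\le4d/\Gamma$, where $|\alpha\cdot v_2|\ge M^{-5}/2\kappa$. ∎

### Step 2. One step of the recursion

A *task* is a scene together with a $1$-isolated set $\mathcal C$ of sheets and a polytope $R\subseteq\pi_Y(\Omega^+)$. Its purpose is to represent $J_{\mathcal C}$ on $R$. An index $i$ is *live* if $P_i$ has a sheet in $\mathcal C$ whose projection meets $R$. Let $n$ be the number of live indices and let $p=|\mathcal C|$.

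Given a polytope $R_k$ and a family $\mathcal F$ of affine functions, call $y_k\in R_k$ *admissible* if

$$|f(y_k)|\ge M^{-5}\sup_{R_k}|f|\qquad\text{for all }f\in\mathcal F.$$

If $R_k$ lies in no slab of width $\tau$, then (F1) gives $|f(y_k)|\gtrsim\|f\|$.

Let $h(y)=s-s_0(y')$ belong to $\mathcal F$, with $\|h\|\le M^5$. If $y\in R_k$ and the segment $[y_k,y]$ crosses $\{h=0\}$, let $\phi_h(y)$ be the projection to $Y'$ of the crossing point. We call $\phi_h$ a *crossing map*. It has the following property.

**(F3)** Under $\phi_h$, half-spaces pull back to half-spaces and null sets to null sets. A slab of width $t$ pulls back into a slab of width $M^{O(1)}t$.

To see this, write the crossing point as $y_k+\vartheta(y-y_k)$. Admissibility gives $\vartheta\ge M^{-5}/2$. For affine $\mu$ on $Y'$, let $\hat\mu$ be the affine function that equals $\mu(y')$ on $\{h=0\}$ and vanishes at $y_k$. Then $\mu(\phi_h(y))=\vartheta\hat\mu(y)$ and $|\nabla\hat\mu|\ge|\nabla\mu|/|\nabla h|$. The claim about null sets holds because $\phi_h$ is a submersion.

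**Lemma 7** (One step). *Consider a task with $\delta\le\Gamma^{-4}$ and $\kappa\le T$, whose region has at most $M^3$ facets. There are $M^{O(1)}$ subtasks and $M^{O(1)}$ polytopes $R_k\subseteq R$, called cells. Each cell lies in no slab of width $\tau$ and comes with a family $\mathcal F$ of at most $M^3$ affine functions. They satisfy the following.*

*(a) Each subtask is of one of two kinds:*

- *it has the same level and sharpness, with $n'\le n$, $p'\le p/2$ and $\int\beta'\le\Gamma^3\int\beta$;*
- *it lies in a boundary scene from Lemma 6, with $n'\le3n/4$.*

*In both cases $\delta\le\delta'\le\Gamma^6\delta$. Cells and new regions have at most $2M$ more facets than $R$.*

*(b) Choose admissible points $y_k\in R_k$. Almost everywhere on $R$, outside $M^{O(1)}$ slabs of width $M^{O(1)}\tau$, the function $J_{\mathcal C}$ is a sum of $M^{O(1)}$ terms of the forms*

$$b\,\mathbf 1_{R_k}\ \text{ with }\|b\|\le M\beta(y_k),\qquad\text{and}\qquad\pm\mathbf 1_U\cdot J'\circ\phi.$$

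*Here $J'$ is the function of a subtask, and $U$ is a polytope with $M^{O(1)}$ facets that $\phi$ maps into the region of that subtask. Either $\phi$ is the identity, or $U\subseteq R_k$ and $\phi$ is a crossing map based at $y_k$.*

*Proof.* If $R$ lies in a slab of width $\tau$, there is nothing to prove. We treat each $1$-cluster in $\mathcal C$ separately, so assume that $\mathcal C$ is one cluster.

Split it into $\Gamma^{-3}$-clusters $\mathcal C_0,\mathcal C_1,\dots$, with $\mathcal C_0$ the largest. Then $|\mathcal C_j|\le p/2$ for $j\ge1$. Let $z_j$ be the map of one sheet of $\mathcal C_j$. Subtracting $z_0$, we may assume $z_0=0$. Lemma 6 now applies.

**Splitting off the smaller clusters.** By (F2), choose $\eta\in\mathbb R^l$ with $|\eta|_1=1$ and $\|\eta\cdot z_E\|\ge M^{-O(1)}\|z_E\|$ for every edge. For $\Delta\in[\Gamma^{-2},2\Gamma^{-2}]$, put

$$w_j=\mathbf 1[|\eta\cdot z_j|\le\Delta],\qquad J^*=\sum_jw_jJ_{\mathcal C_j}.$$

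Since $w_0=1$,

$$J_{\mathcal C}=J^*+\sum_{j\ge1}(1-w_j)J_{\mathcal C_j}.\tag{3}$$

After rescaling $z$, each $(\mathcal C_j,R)$ with $j\ge1$ is a subtask of the first kind. Each $1-w_j$ is a sum of two indicators of half-spaces. It remains to represent $J^*$.

**Choosing $\Delta$.** Take $\Delta$ uniformly at random. When $\eta\cdot z_j$ is not constant, the hyperplanes $\Pi=\{\eta\cdot z_j=\pm\Delta\}$ have a fixed normal, and their offsets have density at most $M\Gamma^2$. With positive probability all of the following hold.

1. $\|\eta\cdot z_E\pm\Delta\|\ge M^{-2}\Gamma^{-2}$ for every edge.
2. No $\Pi$ contains the projection of a vertex of any $P_i$, and $\int_\Pi\beta\le\Gamma^3\int\beta$.
3. If $\Pi$ meets $R$, then $\mathcal C_j$ is $\Gamma^{-6}$-isolated after restriction to $\Pi$. Here $\Pi$ is identified with its direction space by orthogonal projection.

For item 1, consider the values at the origin. Item 2 follows from Fubini's theorem and Markov's inequality. For item 3, take a main coordinate of norm at least $\Gamma^{-3}$. If its gradient along $\Pi$ has length at least $\Gamma^{-3}/2$, there is nothing to check. Otherwise (F1), applied in the normal variable, confines the bad offsets to an interval of length $\lesssim\Gamma^{-3}$. These have probability $\lesssim1/\Gamma$.

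Slicing the polytopes and sheets by $\Pi\times\mathbb R^l$ preserves balance, sharpness and tameness. So the slice of $\mathcal C_j$, with region $R\cap\Pi$, is again a subtask of the first kind.

**Choosing the cells.** Divide the sheets of the boundary scene into $\Gamma^{-3}$-clusters $\mathcal D$, and fix a member $F=F(\mathcal D)$ of each. Call $\mathcal D$ *central* if $\|z_F\|\le1/\Gamma$. If $P_i$ has a sheet in a central cluster, Lemma 6(ii) shows that one of $\pm h_F$ is at most $\tau/4$ on $P_i^0$.

For central $\mathcal D$, call a function $h\in\{\pm h_F\}$ *heavy* if $h\le\tau/4$ on $P_i^0$ for at least $n/4$ live indices. List the heavy functions as $h^1,\dots,h^r$. Let $R^-$ be $R$ with every facet moved inward by $\tau$, and put

$$R_0=R^-\cap\bigcap_{t\le r}\{h^t\le-\tau\},\qquad R_k=R^-\cap\{h^k\ge\tau\}\cap\bigcap_{t<k}\{h^t\le-\tau\}\quad(1\le k\le r).$$

Discard those that lie in a slab of width $\tau$. The others are the cells. They are disjoint, and they cover $R$ outside $M^{O(1)}$ slabs of width $2\tau$.

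For each cell and each central $\mathcal D$, form the subtask with sheets $\mathcal D$ and region $\pi_{Y'}(R_k\cap\{h_F=0\})$. Suppose $i$ is live in it, through a sheet $E$. Then $\bar E$ contains a point $y$ within distance $dM\Gamma^{-3}$ of $R_k\cap\{h_F=0\}$. This point lies in $R$, in $P_i^0$, and in the projection of a member of $\mathcal C$. Hence $i$ was live before. There are two cases.

- If $k\ge1$, then $h^k(y)>\tau/2$. So $i$ is not among the indices that make $h^k$ heavy, and $n'\le3n/4$.
- If $k=0$, then $h_F$ vanishes somewhere on $R_0$. So neither $h_F$ nor $-h_F$ is heavy, and $n'<n/2$.

This proves (a).

**Walking inside a cell.** Let $\mathcal F$ consist of all $h_E$, the signed distances to the hyperplanes $\Pi$ that meet $R$, and the main coordinates of all $z_G-z_{G'}$. At an admissible $y_k$, each $\mathcal C_j$ is $\Gamma^{-4}$-separated from the other sheets. Tameness gives $\|J^*(y_k)\|\le M\beta(y_k)$.

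For almost every $y\in R_k$, the difference $J^*(y)-J^*(y_k)$ is the sum of the jumps along $[y_k,y]$. Crossing $\Pi$ contributes $\pm J_{\mathcal C_j}$ at the crossing point, which is a term of the required form.

Suppose the segment crosses $\bar E$, and let $q=\phi_{h_E}(y)$. For every $\mathcal C_j$ with a sheet containing $E$, the value of $\eta\cdot z_j$ at the crossing is within $dM\Gamma^{-3}$ of $\eta\cdot z_E(q)$. By item 1 and (F1), all these $w_j$ equal $\mathbf 1[|\eta\cdot z_E(q)|\le\Delta]$, unless $q$ lies in one of two slabs of width $\lesssim1/\Gamma$. Outside those slabs, the contribution of $E$ is

$$\pm c_E\,\mathbf 1[h_E(y)h_E(y_k)<0]\;\mathbf 1[q\in E']\;\mathbf 1[|\eta\cdot z_E(q)|\le\Delta].\tag{4}$$

If $E$ lies in a cluster that is not central, then $\|\eta\cdot z_E\|\gtrsim1/\Gamma$. The last factor then vanishes unless $q$ lies in a slab of width $\lesssim1/\Gamma$.

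If $E$ lies in a central cluster, we compare it with $F$. We have $\|h_E-h_F\|\le M\Gamma^{-3}$ and $|h_F(y_k)|\gtrsim1$. So outside the slab $|h_F(y)|\le dM\Gamma^{-3}$, the segment crosses both hyperplanes or neither. If it crosses them, it does so in the same direction, and $q_F=\phi_{h_F}(y)$ satisfies $|q-q_F|\lesssim\Gamma^{-3}$.

We may therefore replace $\mathbf 1[q\in E']$ by $\mathbf 1[q_F\in E']$, except when $q_F$ is within $\lesssim\Gamma^{-3}$ of a facet hyperplane of $E'$. By item 1 and (F1), we may replace $z_E(q)$ by $z_F(q_F)$, except when $q_F$ lies in one of two slabs of width $\lesssim1/\Gamma$. Summing (4) over $E\in\mathcal D$ now gives

$$\pm\mathbf 1[h_F(y)h_F(y_k)<0]\;\mathbf 1[|\eta\cdot z_F(q_F)|\le\Delta]\;J_{\mathcal D}(q_F).$$

By (F3), this term has the required form, and all exceptional slabs pull back into slabs of width $M^{O(1)}\tau$. ∎

### Step 3. Choice of base points

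The subtasks and cells in Lemma 7 do not depend on the points $y_k$. We may therefore choose these points afterwards, close to a given cube.

**Lemma 8.** *Let $Y$ have codimension $k\le D+1$. Let $R\subseteq\pi_Y(\Omega^+)$ be a polytope with at most $M^3$ facets that lies in no slab of width $\tau$. Let $|\mathcal F|\le M^3$, and let $\beta\ge0$ be integrable on $Y$. For all $a\in\Omega^+$ outside a set of volume $T^{-2}$, the following holds. If $r=\operatorname{dist}(\pi_Ya,R)\le1/2d$, there is an admissible $y_0\in R$ with*

$$|y_0-\pi_Ya|\le r+2d^{-5/2},\qquad\beta(y_0)\le\tau^{-O(\lambda^5)}\int\beta.$$

*Proof.* For $y\in Y$, let $p(y)$ be its nearest point in $R$. Put $\varepsilon=d^{-3}$ and

$$y_0=(1-\varepsilon)p(y)+\varepsilon\xi,\qquad\xi\text{ uniform in }R.$$

Then $y_0$ is uniform in a homothetic copy $R'\subseteq R$ of diameter at most $2d^{-5/2}$, and $p(y)\in R'$.

**Admissibility.** For affine $f$ we have $\sup_{R'}|f|\ge(\varepsilon/2)\sup_R|f|$. Normalize $f$ so that $\max_{R'}f=\sup_{R'}|f|=1$. The homothety of ratio $(1-t)/(1+t)$ about a maximizer maps $R'\cap\{f\ge-t\}$ into $R'\cap\{f\ge t\}$. Hence $\Pr(|f(y_0)|<t)\le2dt$. A union bound shows that $y_0$ is admissible with probability at least $3/4$.

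**Faces of high codimension.** Consider the points $y$ within distance $t$ of $R$ for which $p(y)$ lies in the relative interior of a face of codimension $j$. Their volume is a constant times $t^j$. The $1/d$-neighborhood of $R$ lies in the projection of a cube of side $1+4/d$, so its volume is at most $e^4\binom dk\le T$. Put $j_0=\lceil6\log_2T\rceil$. The points within $1/2d$ of $R$ with $j>j_0$ then have volume at most $T^{-5}$.

**Faces of low codimension.** Fix a face $F$ of codimension $j\le j_0$, and let $m=\dim Y$. The Rogers–Shephard inequality [17] says that the volume of a $j$-dimensional projection of $R$, times the volume of any fiber, is at most $\binom mj\operatorname{vol}R$. The projection has width at least $\tau$ in every direction, so it contains a simplex of volume $(\tau/2)^j/j!$. Hence the component of $\varepsilon\xi$ normal to $F$ has density at most $(2d/\varepsilon\tau)^j$.

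Integrate $\mathbb E\,\beta(y_0)$ over the points $y$ within $1/2d$ of $R$ whose nearest point is interior to $F$. The result is at most

$$\int_F\mathbb E\,\beta((1-\varepsilon)p+\varepsilon\xi)\,dp\le(1-\varepsilon)^{-d}\Big(\frac{2d}{\varepsilon\tau}\Big)^j\int\beta.$$

There are at most $M^{3j}$ such faces. By Markov's inequality, $\mathbb E\,\beta(y_0)\le\tau^{-O(\lambda^5)}\int\beta$ outside a further set of volume $T^{-5}$. For the remaining $y$, some admissible $y_0$ has $\beta(y_0)\le2\mathbb E\,\beta(y_0)$.

Finally, the fibers of $\pi_Y$ in $\Omega^+$ have volume at most $d^k\le T$. So the excluded points $a$ have volume at most $T^{-2}$. ∎

### Step 4. Proof of Theorem 3

Apply Lemma 5 with $\delta_0=\Gamma^{-6D-7}$. In (1), replace each threshold $z_G$ by that of a fixed member of its $\Gamma^{-3}$-cluster. This changes $\gamma$ only inside $M$ slabs of width $\tau$. Each cluster, with region $\pi_Y(\Omega^+)$, is a root task.

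Apply Lemma 7 repeatedly, and stop when $n=0$, since the function then vanishes on its region. A branch has at most $L$ steps of the second kind, and at most $\log_2M$ consecutive steps of the first kind. Its length is therefore at most $D$. Along it,

$$\delta_0\le\delta\le\Gamma^{-4},\qquad\kappa\le M^{O(L)}\le T,\qquad\int\beta\le\delta_0^{-O(L)}\Gamma^{3D}\|g\|_{L^1}=\tau^{-O(\lambda^4)}\|g\|_{L^1}.$$

Regions and cells have at most $M+2MD\le M^3$ facets. So the hypotheses of the lemmas hold throughout.

The resulting tree has at most $T$ cells and does not depend on $a$. Exclude the points $a$ that are exceptional in Lemma 8 for some cell. Their volume is at most $1/T\le1/S$.

Fix any other $a$. At depth $t$ we represent the function of a task only within distance

$$r_t=d^{-3/2}+2td^{-5/2}\le1/2d$$

of $\pi_Ya$. For each cell that meets this ball, take the base point from Lemma 8. The other cells contribute nothing in the ball. Crossing points lie within $r_{t+1}$ of $\pi_Ya$, and projections do not increase distances. So each subtask is evaluated only in its own ball.

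Substitute the formulas of Lemma 7(b) into one another. By (F3), each step multiplies the number of terms, the number of slabs and their widths by $M^{O(1)}$, and it adds $M^{O(1)}$ facets. We obtain at most $T$ terms and at most $T$ slabs of width $T\tau$. Every polytope has at most $DM^{O(1)}=\exp(O(\lambda^2))$ facets. Every coefficient has norm at most $M\beta(y_k)\le\tau^{-O(\lambda^5)}\|g\|_{L^1}$. Evaluating the coefficients at $x$ turns this formula for $\gamma$ into the required formula for $g$. ∎

## VI. HEIGHT CANNOT REPLACE DEPTH

### A. Lower Bound Estimation

**Lemma 9** (Oscillation on a polytope). *Let $P\subseteq[0,1]^d$ be a polytope with at most $H$ facets, and let $\omega\ge d^3$. For every $\xi\in\mathbb R^d$,*

$$\Big|\int_Pe^{i\omega|x|^2+i\xi\cdot x}dx\Big|\le e^{-k},\qquad k=\Big\lfloor\frac d{\log(2H+2)}\Big\rfloor.$$

*Proof.* We may assume that $P$ is full-dimensional, so $j=d-k\ge1$. For a polytope $F$ of any dimension, let $I(F)$ be the supremum of $|\int_Fe^\Phi|$ over all $\Phi=i\omega|x|^2+\ell(x)$, where $\ell$ is complex affine and $\operatorname{Re}\ell\le0$ on $F$. We claim that if $F$ has dimension $m\ge j$ and at most $H$ facets, then

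$$I(F)\le B^{m-j}(\operatorname{vol}F)^{j/m},\qquad B=\frac{4d(2H+2)^{k/d}}{\sqrt\omega}.$$

This proves the lemma because $B\le1/e$. The case $m=j$ is trivial.

For $m>j$, let $u$ be the direction of a diameter of $F$, and let $A$ be the volume of the projection of $F$ along $u$. The diameter is at least $(\operatorname{vol}F)^{1/m}$, and chord length is concave on the projection. Hence $A\le m(\operatorname{vol}F)^{(m-1)/m}$.

Put $\zeta=e^{i\pi/4}$. Cut $F$ into the two polytopes $F^\pm$ on which $\pm\operatorname{Re}(\zeta\partial_u\Phi)\le0$, and define

$$\Psi^\pm(x)=\mp\zeta\int_0^\infty\exp\big(\Phi(x)\pm\zeta r\,\partial_u\Phi(x)-\omega r^2\big)\,dr.$$

The exponent is the polynomial $\Phi$ evaluated at $x\pm\zeta ru$, so $\partial_u\Psi^\pm=e^\Phi$. For each $r$, the function $\Phi\pm\zeta r\partial_u\Phi$ is an allowed phase on $F^\pm$. The divergence theorem gives

$$\Big|\int_Fe^\Phi\Big|\le\omega^{-1/2}\sum_G|u\cdot n_G|\,I(G),$$

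where $G$ runs over the facets of $F^+$ and $F^-$, with unit normals $n_G$.

There are at most $2H+2$ such facets, each has at most $H$ facets, and $\sum_G|u\cdot n_G|\operatorname{vol}G\le4A$. Let $\alpha=j/(m-1)$, so that $0\le1-\alpha\le k/d$. Hölder's inequality gives

$$\sum_G|u\cdot n_G|(\operatorname{vol}G)^\alpha\le(2H+2)^{1-\alpha}(4A)^\alpha\le4d(2H+2)^{k/d}(\operatorname{vol}F)^{j/m}.$$

This completes the induction. ∎

In the next lemma the error can be made arbitrarily small without making the slabs thinner. We need this because the coefficients in Theorem 3 grow as $\tau$ decreases.

**Lemma 10** (Removing thin slabs). *There is a constant $C$ with the following property. Let $T\ge d$, and take $T$ slabs of width at most $\exp(-C\log^4T)$. For every integer $j\ge1$ there are a set $X\subseteq[0,1]^d$, disjoint from the slabs and of volume at least $1-1/T$, and a function $q=\sum_va_v\mathbf 1_{V_v}$ such that*

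$$\|q-\mathbf 1_X\|_{L^1([0,1]^d)}\le e^{-j\log^3T},\qquad\sum_v|a_v|\le e^{O(j\log^3T)}.$$

*Each $V_v$ is an intersection of $O(j\log^2T)$ slabs.*

*Proof.* Cover the slabs by sets $\{|f_a|\le\Delta_0\}$, where $|\nabla f_a|=1$ and $\Delta_0=\exp(-C\log^4T)$. Put

$$\Lambda=\exp(C_2\log^3T),\qquad s_0=\lfloor\log_2T\rfloor,\qquad\Delta_t=\Lambda^{2t}\Delta_0,\qquad A_t(x)=\{a:|f_a(x)|\le\Delta_t\},$$

for $0\le t\le2s_0+2$. The constant $C_2$ is chosen below.

**Few sets describe most points.** For an index set $B$, let $V(B)$ be the volume of the parallelotope spanned by its gradients, with $V(\emptyset)=1$. Given $x$ and $t$, choose $B\subseteq A_t(x)$ with $|B|\le j$ that maximizes $V(B)/(\Lambda\Delta_t)^{|B|}$. Call $x$ *bad* if $|B|=j$ for some $t$.

In that case $V(B)\ge(\Lambda\Delta_t)^j$. Sections of the cube of codimension $j$ have volume at most $d^j$. So the bad points have volume at most

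$$(2s_0+3)(2dT/\Lambda)^j.\tag{5}$$

Suppose $x$ is not bad and $a\in A_t(x)$. Write $\nabla f_a=\sum_{b\in B}\alpha_b\nabla f_b+e$, with $e$ orthogonal to the span. Adding $a$ to $B$ cannot increase the ratio, so $|e|\le\Lambda\Delta_t$. Exchanging $b$ for $a$ cannot increase it, so $|\alpha_b|\le1$. Since $|B|\le d$, it follows that

$$\Big|f_a-\sum_b\alpha_bf_b\Big|\le2d\Lambda\Delta_t\quad\text{on the cube.}$$

Let $A(B,t)$ be the set of all indices $a$ for which some $|\alpha_b|\le1$ satisfy this inequality, and call it a *type*. Then

$$A_t(x)\subseteq A(B,t)\subseteq A_{t+1}(x)\qquad(t\le2s_0+1).\tag{6}$$

There are at most $(2s_0+3)(T+1)^j$ types.

**Subsampling.** Take a sufficiently large integer $U=O(j\log T)$. For $0\le s\le s_0$, form $Z_s$ by keeping each index independently with probability $\min(1,U2^{-s})$. By Chernoff's bound and a union bound, we can fix these sets so that every type $A$ satisfies

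$$|A|\ge2^s\ \Rightarrow\ |Z_s\cap A|\ge1,\qquad|A|<2^{s+1}\ \Rightarrow\ |Z_s\cap A|\le6U.$$

Define

$$N_s(x)=|Z_s\cap A_{2s+1}(x)|,\qquad X=\{x:N_s(x)=0\text{ for all }s\},\qquad q=\prod_{s=0}^{s_0}\prod_{r=1}^{6U}\Big(1-\frac{N_s}r\Big).$$

Clearly $q=1$ on $X$. Let $x\notin X$ be a point that is not bad. We show that some $N_s(x)$ lies in $[1,6U]$, so that $q(x)=0$.

Some $N_s(x)$ is positive. If it exceeds $6U$, then (6) gives $|A_{2s+2}(x)|\ge2^{s+1}$. So there is a largest $s'\le s_0$ with $|A_{2s'}(x)|\ge2^{s'}$. For this index, $|A_{2s'+2}(x)|<2^{s'+1}$. Applying (6) with $t=2s'$ and $t=2s'+1$ gives $1\le N_{s'}(x)\le6U$.

Expanding $q$ gives the stated form and coefficient bound, which do not depend on $C_2$. The coefficient bound also bounds $|q|$, so (5) gives the $L^1$ estimate once $C_2$ is large. The set $Z_0$ contains every index, so $X$ misses the slabs. The complement of $X$ has volume at most $2dT\Delta_{2s_0+1}\le1/T$ once $C$ is large. ∎

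**Theorem 11** (Main theorem). *There is $c_0>0$ such that the following holds for all large $d$, with $S=\lfloor\exp(c_0d^{1/27})\rfloor$. For every polyhedral sum $g$ of size $S$, there is a set $X\subseteq\Omega$ with $\operatorname{vol}(\Omega\setminus X)\le3/S$ such that*

$$\Big|\int_Xg(x)\,e^{i\omega|x|^2}dx\Big|\le\frac{\|g\|_{L^1}}S\qquad\text{for all }\omega\ge d^7.$$

*Proof.* Assume $\|g\|_{L^1}=1$. Apply Theorem 3 with $\tau=\exp(-C\log^4T)/(Td^2)$. Then $\log(1/\tau)=O(\lambda^{20})$, and the coefficient bound is $A=\exp(O(\lambda^{25}))$.

Cover $\Omega$ by a grid of cubes $Q_a$. Their total volume is at most $2$. Averaging over shifts of the grid, we may assume that the cubes with exceptional corners have total volume at most $1/S$.

Take any other cube and rescale it to the unit cube. The phase becomes $\omega\rho^2|x|^2$ plus a real affine function, and $\omega\rho^2\ge d^3$. The exceptional slabs now satisfy the hypothesis of Lemma 10. Apply that lemma with the least $j$ for which $e^{-j\log^3T}\le1/(AS^3)$, and obtain $X_a$ and $q$.

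Let $\tilde g=\sum_vb_v\mathbf 1_{U_v}$. Then $g=\tilde g$ on $X_a$, and $|\tilde g|\le dA$ on the cube. Hence

$$\|g\mathbf 1_{X_a}-q\tilde g\|_{L^1}\le S^{-2}.$$

Write each affine factor as $b=\int_0^\infty(\mathbf 1[b>t]-\mathbf 1[b<-t])\,dt$. This expresses $q\tilde g$ as a signed mixture of indicators of polytopes with $\exp(O(\lambda^2))$ facets. The total mass is $\exp(O(\lambda^{25}))$. By Lemma 9, the oscillatory integral of $q\tilde g$ is at most

$$\exp\big(O(\lambda^{25})-c_1d/\lambda^2\big)$$

for an absolute $c_1>0$. Since $\lambda^{27}\le c_0^{27}d$, this is at most $S^{-2}$ when $c_0$ is small.

Undo the rescaling and let $X=\Omega\cap\bigcup_aX_a$. Its complement in $\Omega$ has volume at most $1/S+2/T\le3/S$. Since $g$ vanishes outside $\Omega$, the integral over $X$ is at most $4S^{-2}$. ∎

**Corollary 12** (Depth separation at every height). *There is $c>0$ such that the following holds for all large $d$. Let $g$ be a network as in Notation 1, with at most $\exp(cd^{1/27})$ neurons and arbitrary real weights. Let $f=\cos(d^7|x|^2)$. On $\Omega$:*

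*(i) $\big|\int g\,e^{id^7|x|^2}\big|\le e^{-cd^{1/27}}\|g\|_{L^2}$. In particular, $\|g-f\|_{L^2}^2\ge\frac12-o(1)$.*

*(ii) $\|g-f\|_{L^1}\ge\frac12-o(1)$.*

*(iii) $\big\|g-\mathbf 1[|x|^2\le d/3]\big\|_{L^1}>d^{-8}$.*

*Proof.* Take $c=c_0/4$. By Lemma 2, Theorem 11 applies. Put $\omega=d^7$ and $\varphi(t)=\int_0^1e^{itx^2}dx$, and recall that $|\varphi(t)|=O(|t|^{-1/2})$.

For (i), Cauchy–Schwarz bounds the integral over $\Omega\setminus X$ by $\sqrt{3/S}\,\|g\|_{L^2}$. This proves the first claim. The second follows because $\|f\|_{L^2}^2=\frac12+o(1)$.

Let $|F|\le1$ and $\|g-F\|_{L^1}\le1$. Then $\|g\|_{L^1}\le2$, and Theorem 11 gives

$$\|g-F\|_{L^1}\ge\Big|\int_\Omega Fe^{i\omega|x|^2}\Big|-\frac5S.\tag{7}$$

For $F=f$ the integral is $\frac12+\frac12\varphi(2\omega)^d$, which proves (ii).

For (iii), let $p$ be the density of $|x|^2$. Its characteristic function is $\varphi^d$, so $p$, $p'$ and $p''$ are bounded by an absolute constant. By Gnedenko's local limit theorem [18, Ch. VII], the densities of standardized sums of i.i.d. variables with finite variance converge uniformly to the normal density, provided one of them is bounded. Hence $p(d/3)$ is of order $d^{-1/2}$. Two integrations by parts give

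$$\Big|\int_0^{d/3}p(t)e^{i\omega t}dt\Big|=\frac{p(d/3)}\omega+O\Big(\frac d{\omega^2}\Big).$$

This is of order $d^{-15/2}$, and (7) proves (iii). ∎

**Remark 1.** The proof uses only that $g$ is a polyhedral sum. Corollary 12 therefore also holds for the other models listed after Lemma 2, with size counted in affine pieces, leaves or neurons.

### B. Tightness of Bounds

**Proposition 13.** *Let $\psi$ be $d^{O(1)}$-Lipschitz and let $1/\varepsilon=d^{O(1)}$. Each of the following approximates $\psi(|x|^2)$ uniformly on $\Omega$ to error $\varepsilon$:*

*(i) two ordinary hidden layers with $d^{O(1)}$ neurons;*

*(ii) one hidden layer with $d^{O(1)}$ neurons and at most two incoming links per neuron;*

*(iii) one head-to-tail hidden layer with width and height $d^{O(\sqrt d)}$ and all link weights $-1$.*

*Proof.* Part (i) is the standard construction [3], [4]. The first layer interpolates each $x_k^2$ by a positive combination of ReLUs, and the second interpolates $\psi$.

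For (ii), add up those nonnegative terms one at a time, using neurons with two incoming links. Then link the last sum to the neurons that interpolate $\psi$.

For (iii), let $k=\lceil\sqrt d\rceil$ and split $x$ into $k$ blocks $x^{(r)}$ of at most $k$ coordinates. For a large integer $n=d^{O(1)}$, put

$$q_r(x)=\max_p\big(2p\cdot x^{(r)}-|p|^2\big),$$

where $p$ runs over the grid of mesh $1/n$ in the unit cube of the block. Then $0\le q_r\le k$ and $0\le|x^{(r)}|^2-q_r\le1/n$. Hence

$$\int_0^1\psi\Big(\frac1n\sum_r\lfloor nq_r+\vartheta\rfloor\Big)d\vartheta$$

is within $\varepsilon$ of the target.

Every function on $\{0,\dots,nk\}^k$ is a linear combination of the indicators of the boxes $\{s\le t\}$. For one box, the integral over $\vartheta$ equals

$$1-\sigma(m_t)+\sigma(m_t-1),\qquad m_t=\max_r(nq_r-t_r).$$

So we need $2(nk+1)^k$ functions of the form $\max(a_1,\dots,a_H,0)$, with affine $a_j$ and $H\le k(n+1)^k$.

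With $a_{H+1}=0$, the chain $f_j=\sigma(f_{j-1}+a_j-a_{j+1})$ computes such a maximum at its last neuron. Inserting $\sigma(B-f_j)$ after each neuron, for a large constant $B$, turns every link weight into $-1$. ∎

The density of $|x|^2$ is bounded, so the same sizes suffice for the ball at $L^1$ error $d^{-8}$.

## VII. CONCLUSION

Head-to-tail links cannot replace a second hidden layer in high dimension, even with arbitrary weights. For a smooth radial function, and for the indicator of a ball, the least size $N$ of one such layer satisfies

$$cd^{1/27}\le\log N\le O(\sqrt d\log d),$$

while two ordinary layers need only polynomial size. We have not determined the exact exponent. The value $1/27$ comes mainly from the logarithmic losses in Theorem 3 and Lemma 10, and we have not tried to optimize it.
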